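# Worst-case rates of the tuning-free estimator in shape-restricted additive Cox models with bounded design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Liu and Qin (2024) state that the shape-restricted maximum partial likelihood estimator (SMPLE) of an additive Cox model converges at rate $n^{-1/3}$ or $n^{-2/5}$, whatever the dependence among the covariates. We find its exact worst-case rate, in a truncated $L_2$ loss, when the joint covariate density is bounded above but not necessarily below. We assume bounded covariates and true effects, standard censoring conditions, nondegenerate linear covariates, and marginal densities bounded above and below for covariates with convex or concave effects. In every fixed dimension the rate is $n^{-2/5}$, $n^{-1/3}$ or $n^{-1/4}$ according as none, one, or at least two of the components are monotone. In the last case the minimax rate is still $n^{-1/3}$, so the SMPLE is polynomially suboptimal. We also construct a randomized trial with treatment-dependent censoring in which the SMPLE of the treatment effect is not $\sqrt n$-consistent. In this trial the efficient information is positive, and the design density is positive and belongs to every $L_r$, $r<\infty$.

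**Keywords:** Additive model; Concurvity; Incidental parameters; Right-censored data; Shape restriction.

## 1 Introduction

Subject-matter knowledge often gives the direction or the curvature of a covariate effect without giving its form. In cancer prognosis, for example, risk is expected to increase with both age and tumour size. Such knowledge can take the place of smoothing, since one may maximize the likelihood over all functions of the stated shapes.

The additive version of this idea has been studied in several settings. Mammen and Yu (2007) proved an oracle property for additive isotonic least squares when the design density is bounded away from zero and infinity. Chen and Samworth (2016) proved consistency on compact sets in generalized additive models. Ren (2026) developed inference on lattice designs. For smooth components, the minimax theory of Ferrere et al. (2026) allows dependent designs, again with a density bounded on both sides.

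This paper concerns a survival time $T$ whose conditional hazard, given $(X,Z)\in\mathbb R^d\times[0,1]^p$, is
$$
\lambda_T(t\mid x,z)=\lambda(t)\exp\Big\{x^\top\beta+\sum_{j=1}^pg_j(z_j)\Big\}.\tag{1}
$$
Each $g_j$ has a known shape: increasing, decreasing, convex or concave. Chung et al. (2018) treated one monotone component, and Deng et al. (2023) gave an algorithm and a consistency theorem for the additive model.

Our starting point is Lang, Liu and Qin (2024), hereafter LLQ. The first part of their Theorem 1 states that the SMPLE of the log relative risk converges at rate $n^{-1/3}$ if some component is monotone, and at rate $n^{-2/5}$ otherwise. That statement does not restrict the dependence among the covariates, and it places no bound on the fitted components. Their Theorem 3 gives efficiency of $\hat\beta$ under further conditions, including a joint density bounded on both sides. We ask how much dependence the estimator can tolerate.

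We make two contributions. The first is the exact worst-case rate over designs with density at most $B$. Under Assumptions A–D below, for fixed $B\ge4$ and a truncated $L_2$ loss, the rates are as follows, with no logarithmic factors.

| Monotone components | Minimax rate | Worst-case rate of the SMPLE |
|---|---|---|
| none | $n^{-2/5}$ | $n^{-2/5}$ |
| one | $n^{-1/3}$ | $n^{-1/3}$ |
| two or more | $n^{-1/3}$ | $n^{-1/4}$ |

A second monotone component therefore slows the SMPLE, and further components leave the exponent unchanged. The second contribution concerns $\hat\beta$. In a randomized trial with no treatment effect and treatment-dependent censoring, there are designs with density at most $B$ under which $\hat\beta$ is at least of order $\sqrt{B/n}$, with high probability when $B$ is large. There is also one design, with density in every $L_r$, under which $\hat\beta$ is not $\sqrt n$-consistent.

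Cancellation between components is a form of concurvity (Buja et al., 1989). Mammen and Yu (2007) saw larger errors under strong negative correlation in simulations. Chen and Samworth (2016, Section 3.2) showed that cancellation can give a perfect fit in additive index models. To our knowledge its worst-case cost under a density bound has not been determined. Other known rate failures, such as that of multivariate convex regression (Kur et al., 2024), involve classes of very large entropy, whereas here every component is univariate. The bias in $\hat\beta$ is an incidental-parameter effect in the sense of Neyman and Scott (1948).

The upper bound rests on a counting lemma: thresholds of additive shape-restricted functions cut out $e^{O(\sqrt n)}$ subsets of a sample with bounded density, in every dimension. For general coordinatewise monotone functions and uniform samples the expected count is $\exp\{\Theta(n^{1-1/p})\}$ (Gamarnik and Gaudio, 2019), which covers the monotone case $p=2$.

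Section 2 defines the estimator and the loss. Section 3 gives the rates, and Section 4 treats the linear effect. Section 5 concludes. All proofs are in the supplementary material that follows it.

## 2 Methodology

### 2.1 Data and model assumptions

Let $U=(X,Z)$, let $T^{\rm c}$ be the censoring time, and put $Y=\min(T,T^{\rm c})$ and $\Delta=\mathbf 1(T\le T^{\rm c})$. We observe $n$ independent copies of $(U,Y,\Delta)$. Their common law is $P$, and their empirical law is $P_n$.

Let $\mathcal R$ be the set of real-valued functions $R(x,z)=x^\top\beta+\sum_jg_j(z_j)$ with the prescribed shapes. It is a convex cone containing the constants. The true log relative risk is $R_0\in\mathcal R$, and the true cumulative baseline hazard is $\Lambda_0$. Let $s$ be the number of components restricted to be monotone. As in LLQ, put $\rho=1$ if $s\ge1$ and $\rho=1/2$ if $s=0$.

### 2.2 SMPLE

The log partial likelihood and the Breslow estimator are
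$$
\ell(R)=\sum_i\Delta_i\Big\{R(U_i)-\log\sum_{j:Y_j\ge Y_i}e^{R(U_j)}\Big\},\qquad
\hat\Lambda(y;R)=\sum_i\frac{\Delta_i\mathbf 1(Y_i\le y)}{\sum_{j:Y_j\ge Y_i}e^{R(U_j)}}.
$$
The supremum of $\ell$ need not be attained. For example, suppose $g_1$ is increasing and the subject with the smallest $Z_1$ is censored after the first failure. Then lowering $g_1$ at that subject always increases $\ell$. We therefore call $\hat R\in\mathcal R$ an *SMPLE* if
$$
\ell(\hat R)\ge\sup_{\mathcal R}\ell-1,
$$
and we write $\hat\beta$ for its linear coefficient. Our upper and lower bounds hold simultaneously for all SMPLEs, including exact maximizers when they exist.

A few arbitrarily negative fitted values can make the $L_2$ error arbitrarily large, so we use the truncated loss
$$
\bar d^{\,2}(R,R_0)=\inf_{c\in\mathbb R}P\min\{(R-R_0-c)^2,1\}.
$$
It is no larger than the $L_2$ distance of LLQ, so our lower bounds apply to that distance too.

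The partial likelihood does not identify the additive constant. In statements about $\hat\Lambda$, and in all proofs, we fix it so that $\hat R-R_0$ has $P$-median zero. This choice does not affect $\bar d$ or $\hat\beta$.

## 3 Rate of convergence

Fix $p$, $d$, $\tau>0$ and $M\ge\max(d,4)$.

**Assumption A.** Given $U$, the times $T$ and $T^{\rm c}$ are independent. Also $T^{\rm c}\le\tau$, $\ P(T^{\rm c}=\tau\mid U)\ge1/M$, and $1/M\le\Lambda_0(\tau)\le M$.

**Assumption B.** $\|X\|\le1$, $\ \|\beta_0\|+\sum_j\|g_{0,j}\|_\infty\le M$, and the eigenvalues of $\mathbb E\,\mathrm{var}(X\mid Z)$ are at least $1/M$.

**Assumption C.** If $g_j$ is restricted to be convex or concave, then $Z_j$ has a density between $1/M$ and $M$ on $[0,1]$.

**Assumption D.** For some probability measure $\nu$, the pair $(X,Z)$ has a density at most $B$ with respect to the product of $\nu$ and Lebesgue measure.

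Let $\mathcal P(B)$ be the set of laws that satisfy (1) and these assumptions. Assumptions A–C are uniform versions of Assumptions 1, 2 and 5 of LLQ, together with a nondegeneracy condition on $X$. Assumption D plays the role of the upper bound in their Assumption 4. It allows $X$ to be discrete.

We first record the benchmark. It is attained when the bound $M$ is supplied to the estimator as a tuning constant.

**Proposition 1.** *Let $\bar R$ maximize $\ell$ to within $1$, subject to the shape restrictions and to $\|\beta\|+\sum_j\|g_j\|_\infty\le M$. Then $\bar d(\bar R,R_0)=O_p(n^{-1/(2+\rho)})$ uniformly under Assumptions A–C. For $B\ge1$, no estimator attains $o_p(n^{-1/(2+\rho)})$ uniformly over $\mathcal P(B)$.*

Our main result gives the cost of omitting this constant.

**Theorem 1.** *Let $\gamma<1$ and $4\le B_n\le n^\gamma$.*

*(i) For any shapes, uniformly over $\mathcal P(B_n)$ and over all SMPLEs,*
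$$
\bar d(\hat R,R_0)+\sup_{y\le\tau}|\hat\Lambda(y;\hat R)-\Lambda_0(y)|=O_p\{(B_n/n)^{1/4}\}.
$$

*(ii) If $s\ge2$, there are a constant $c>0$ and a sequence of laws in $\mathcal P(B_n)$ under which, with probability tending to one, every SMPLE satisfies*
$$
\bar d(\hat R,R_0)\ge c\,(B_n/n)^{1/4}.
$$

Two monotone components are necessary for the slowdown.

**Theorem 2.** *Let $s\le1$ and fix $B$. Uniformly over $\mathcal P(B)$ and over all SMPLEs,*
$$
\bar d(\hat R,R_0)+\sup_{y\le\tau}|\hat\Lambda(y;\hat R)-\Lambda_0(y)|=O_p(n^{-1/(2+\rho)}).
$$

**Remark 1.** The design in Theorem 1(ii) places a small mass on $J$ squares of side about $1/J$ along a decreasing line. Between consecutive squares, a jump of $g_1$ raises the fit and a jump of $g_2$ lowers it. Each square thus has a free intercept. The density bound allows about $Bn/J^2$ subjects per square, so about $\sqrt{Bn}$ subjects can each be fitted individually.

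## 4 Failure of root-$n$ consistency

Consider the following trial, with $d=1$, $p=2$, $\tau=2$ and both components restricted to be increasing.

* The hazard is $\exp(z_1+z_2)$, so $\beta_0=0$.
* The treatment indicator $X$ is Bernoulli$(1/2)$.
* A treated subject is censored at time $1$ or at time $2$, with equal probabilities. An untreated subject is censored at time $2$.
* The pair $(X,T^{\rm c})$ is independent of $(Z,T)$.

Only the density of $Z$ remains to be chosen. For every choice, $\mathbb E(X\mid Y,Z,\Delta=1)$ equals $1/2$ if $Y<1$ and $1/3$ if $Y>1$. Hence the least favourable direction $\boldsymbol h^\star$ of LLQ is zero, and the efficient information is at least $\frac29P(\Delta=1)>\frac18$. After centring $X$ and the $g_{0,j}$, Assumptions 1–3 and 5–8 of LLQ all hold. The ordinary Cox estimator that ignores $Z$ is $\sqrt n$-consistent here, because $T$ is independent of $(X,T^{\rm c})$.

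**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma<1$, $4\le B_n\le n^\gamma$ and $B_*=\liminf B_n\le\infty$. In the trial above there are densities of $Z$, bounded by $B_n$, under which*
$$
\liminf_{n\to\infty}\ \mathrm{pr}\big(\text{every SMPLE has }\sqrt n\,\hat\beta\ge c\sqrt{B_n}\big)\ge1-C/\sqrt{B_*}.
$$

The designs in Theorems 1 and 3 change with $n$. The same failures occur under a single law.

**Theorem 4.** *In the trial above, for each of (a)–(c) there are a density $\varphi$ of $Z$, positive on $(0,1)^2$, and a subsequence of sample sizes along which the stated inequality holds for every SMPLE with probability tending to one.*

*(a) Given positive $\epsilon_n\to0$: $\varphi$ is bounded, and $\bar d(\hat R,R_0)\ge\epsilon_nn^{-1/4}$.*

*(b) $\varphi\in L_r$ for every $r<\infty$, and $\sqrt n\,\hat\beta\ge\log n$.*

*(c) Given $\kappa\in(0,1)$: $\min\{\bar d(\hat R,R_0),\hat\beta\}\ge n^{-\kappa}$.*

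By (a), the first assertion of Theorem 1 of LLQ does not hold as stated, even with a truncated loss and a bounded positive density. Proposition 1 and Theorem 2 give two settings in which its rate is valid for $\bar d$.

Parts (b) and (c) do not contradict Theorem 3 of LLQ. They show that its Assumption 4 cannot be replaced by positivity and integrability of all orders.

## 5 Concluding remarks

Under Assumptions A–D, the SMPLE is minimax rate optimal exactly when at most one component is monotone. Otherwise its worst-case rate is $n^{-1/4}$, however large the fixed number of components. A bound on the fitted components restores the optimal rate, at the price of a tuning constant.

Three questions remain open. We do not know whether $\hat\beta$ is efficient in the trial under every *fixed* bounded density. We have proved only upper bounds for the Breslow estimator. Finally, Theorem 2 uses the lower bound in Assumption C, and we have not classified the rates without it.

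## Supplementary material

Constants $c,C$ may change from line to line. They depend only on $M,p,d,\gamma$ unless stated otherwise. All $O_p$ terms are uniform over the laws considered, and outer probability is used where needed. For a function $f$ of $U$ we write $f_i=f(U_i)$. We put $[x]_0^1=\min\{\max(x,0),1\}$. A *box* is a product of subintervals of $[0,1]$, and $|Q|$ is the volume of a box $Q$.

### S1 The size of the additive cone

The first lemma combines hyperplane counting (Cover, 1965) with the first-moment argument for longest monotone subsequences (Hammersley, 1972).

**Lemma 1.** *Let $(V_i,Z_i)$, $i\le n$, be iid, with $V_i\in\mathbb R^{d'}$ and density at most $B$ with respect to $\nu'\otimes\mathrm{Leb}$ for a probability measure $\nu'$. For a box $Q$, let $N$ be the number of distinct sets*
$$
\Big\{i:\ Z_i\in Q,\ \ V_i^\top b+\sum_jg_j(Z_{ij})>0\Big\}
$$
*as $b$ and the shape-restricted $g_j$ vary. Then $\mathbb EN\le\exp(C\sqrt{Bn|Q|})$, where $C$ depends only on $p$ and $d'$.*

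*Proof.* A family of subsets of a finite set has at most as many members as there are sets it shatters (Pajor, 1985). We bound the probability that a given index set $I$ of size $k\ge1$ is shattered.

Suppose it is. The vectors $(V_i^\top b+\sum_jg_j(Z_{ij}))_{i\in I}$ form a convex cone. Since a small constant may be subtracted, this cone meets every open orthant. It therefore lies in no half-space and equals $\mathbb R^k$.

Choose strictly monotone, strictly convex or strictly concave functions $g_j^*$ of the required shapes. The vector $(-\sum_jg_j^*(Z_{ij}))_{i\in I}$ is in the cone. Adding the $g_j^*$ to a representation of it, we obtain $b$ and functions $g_j$ of *strict* shape such that the numbers $v_{ij}=g_j(Z_{ij})$ satisfy
$$
V_i^\top b+\sum_jv_{ij}=0\qquad(i\in I).
$$
Given the $V_i$, the array $(v_{ij})$ thus lies in a fixed linear space of dimension $m\le(p-1)k+d'$.

On an $m$-dimensional space, $L$ linear forms have at most $\sum_{l\le m}2^l\binom Ll$ sign patterns, with zero counted as a sign. This is the usual bound on the faces of a hyperplane arrangement. For the $L=p\binom k2$ forms $v_{ij}-v_{i'j}$, it is at most $k^m(1+2/k)^L\le k^me^{pk}$.

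For a monotone $g_j$, the sign pattern determines the ranking of $(Z_{ij})_{i\in I}$. For a convex or concave $g_j$ it does so once we know which points lie to the left of the extremum. So at most $(2e)^{pk}k^m$ of the $(k!)^p$ tuples of rankings allow $I$ to be shattered, and the list of these tuples depends only on the $V_i$.

Under $\nu'\otimes\mathrm{Unif}(Q)$ the tuple of rankings is uniform and independent of the $V_i$. A change of measure gives
$$
\mathrm{pr}(I\text{ is shattered})\le(B|Q|)^k\,\frac{(2e)^{pk}k^{(p-1)k+d'}}{(k!)^p}\le\frac{(CB|Q|)^k}{k!}.
$$
Summing over $I$ yields $\mathbb EN\le\sum_{k\ge0}(CBn|Q|)^k/(k!)^2\le\exp(2\sqrt{CBn|Q|})$. ∎

Let $\mathcal S\subset\mathcal R$ be closed under addition of constants. A *layer* is a function $u=[R-R_0]_0^1$ with $R\in\mathcal S$. Let $\mathcal V$ consist of all $u-\alpha$, with $u$ a layer and $\alpha\in[0,1]$. We say that $\mathcal S$ has *size* $D=D_n$ if two conditions hold.

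**(D1)** For each $\eta>0$, each $k\in\{1,2\}$ and each bounded function $w$ of an observation,
$$
\sup_{v\in\mathcal V}\big\{|n(P_n-P)(wv^k)|-\eta nPv^2\big\}\le O_p(D).
$$

**(D2)** There are a constant $K\ge0$ and a nonrandom family $\mathcal A$ of sets that cuts out at most $e^{O_p(D)}$ subsets of $\{U_1,\dots,U_n\}$, such that every $R\in\mathcal S$ satisfies $\{R>K\}\subset A\subset\{R>0\}$ for some $A\in\mathcal A$.

Size *on a box* $Q$ is defined by multiplying each $v$ by $\mathbf 1(z\in Q)$ and intersecting all sets with $\{z\in Q\}$. Sizes add over a partition into boundedly many boxes.

**Lemma 2.** *(a) Under Assumptions B and D, $\mathcal R$ has size $\sqrt{Bn|Q|}+\log n$ on any box $Q$.*

*(b) Suppose that on $Q$ the members of $\mathcal S$ have uniformly bounded $\beta$ and components, apart from an additive constant and at most one specified monotone component. Under Assumptions B and C, $\mathcal S$ has size $n^{\rho/(2+\rho)}$ on $Q$.*

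*Proof.* (a) Condition (D2), with $K=0$, follows from Lemma 1.

For (D1) we first build a cover by random thresholding, in the spirit of Dudley (1978). Let $W_i$ be independent uniform variables on $(0,1)$, independent of the data, and put $V_i=(X_i,R_0(U_i)+W_i)$. Lemma 1 applies with density bound $(2M+1)B$. The sets $\{i:Z_i\in Q,\ u_i>W_i\}$ are among those it counts. Put $\bar N=\mathbb E(N\mid U_1,\dots,U_n)$ and $h=\log(4\bar N)$. Jensen's inequality gives $\mathbb Eh\le C(1+\sqrt{Bn|Q|})$.

Given the $U_i$, two layers with $\sum_{Z_i\in Q}|u_i-u_i'|>h$ produce the same set with probability at most $e^{-h}$. Suppose $J=\lfloor e^h\rfloor$ layers were pairwise this far apart. The number of ordered pairs producing the same set, diagonal included, would have mean at most $2J$. The Cauchy–Schwarz and Jensen inequalities would then give $\bar N\ge J/2>\bar N$, which is impossible.

So on the sample points in $Q$, the class $\mathcal V$ has an $\ell_1$ cover of radius $h+1$ with at most $(n+1)e^h$ elements. With Rademacher signs $\varepsilon_i$, the exponential moment bound on this cover gives
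$$
\mathbb E_\varepsilon\sup_v\sum_i(\varepsilon_iw_iv_i^k-\eta v_i^2)\le C_{\eta,\|w\|_\infty}(h+\log n).\tag{2}
$$

Symmetrization with an offset, as in Liang et al. (2015), gives
$$
\mathbb E\sup_v\{\pm n(P_n-P)(wv^k)-\eta nPv^2\}\le2\,\mathbb E\sup_v\sum_i\big(\varepsilon_iw_iv_i^k-\tfrac\eta4v_i^2\big)+\tfrac\eta2\,\mathbb E\sup_v\Big(\sum_iv_i^2-2nPv^2\Big).
$$
For the last term, introduce an independent sample and write $v_i^2-2v_i'^2=\frac32(v_i^2-v_i'^2)-\frac12(v_i^2+v_i'^2)$. This bounds the last expectation by $\mathbb E\sup_v\sum_i(3\varepsilon_iv_i^2-v_i^2)$. Both terms are now controlled by (2). The suprema are nonnegative because $0\in\mathcal V$, so Markov's inequality proves (D1).

(b) On $Q$ write $R=g+R'$, where $|R'|\le K'$ and $g$ is the exceptional monotone component or a constant. The sets $\{g>K'\}$ cut out at most $n+1$ subsets and verify (D2) with $K=2K'$.

Truncating $g$ at $\pm(K'+M+1)$ leaves the layers unchanged. Bounded monotone functions have $L_2$ bracketing entropy $O(\epsilon^{-1})$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Bounded convex functions on an interval have bracketing entropy $O(\epsilon^{-1/2})$ under Lebesgue measure (Doss and Wellner, 2016), hence also under Assumption C. The class $\{wv^k\}$ is a bounded Lipschitz transform of these functions and of a bounded Euclidean parameter. Its bracketing entropy is therefore $O(\epsilon^{-\rho})$.

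For a bounded class with this entropy, Lemma 5.13 of van de Geer (2000) gives, uniformly over its members $\psi$,
$$
|n(P_n-P)\psi|\le O_p(1)\big\{\sqrt n\,\|\psi\|_{L_2(P)}^{1-\rho/2}+n^{\rho/(2+\rho)}\big\}.
$$
Young's inequality yields (D1). ∎

### S2 From size to rate

The next lemma needs no bound on the fitted values.

**Lemma 3.** *Let Assumptions A and B hold, and let $\mathcal S$ have size $D$, with $1\le D=O(n^{\gamma'})$ for some $\gamma'<1$. Consider all $R\in\mathcal S$ for which $\ell(R)\ge\ell(R_0)-1$ and $f=R-R_0$ has $P$-median zero. Uniformly over these,*
$$
P\min(f^2,1)=O_p(D/n),\qquad\sup_{y\le\tau}|\hat\Lambda(y;R)-\Lambda_0(y)|=O_p(\sqrt{D/n}).
$$

*Proof.* Let $\mathcal E=\{i:\Delta_i=1\}$. For $i\in\mathcal E$, let $\pi_{ij}$ be the probabilities proportional to $\mathbf 1(Y_j\ge Y_i)e^{R_0(U_j)}$. Write $E_i$ and $\mathrm{var}_i$ for the corresponding mean and variance.

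With probability tending to one there are at least $cn$ failures, and at least $cn$ subjects have $Y=\tau$. Then $c/n\le\pi_{ij}\le C/n$ whenever $Y_j\ge Y_i$. On the same event the martingale $\hat\Lambda(\cdot;R_0)-\Lambda_0$ has predictable variation at most $C/n$. By Lenglart's inequality it is uniformly $O_p(n^{-1/2})$.

Put
$$
G(h)=\ell(R_0+h)-\ell(R_0)=\sum_{i\in\mathcal E}(h_i-\log E_ie^h).
$$
Adding a constant to $h$ does not change $G(h)$. If $h$ and $h'$ are nondecreasing functions of $f$, Chebyshev's association inequality gives $E_ie^{h+h'}\ge E_ie^h\,E_ie^{h'}$. Hence
$$
G(h+h')\le G(h)+G(h').\tag{3}
$$

*Step 1: one layer.* For $0\le u\le1$ we have $\log E_ie^u\ge E_iu+\mathrm{var}_i(u)/(2e)$. With $v=u-Pu$, this gives
$$
G(u)\le\sum_j\{\Delta_j-e^{R_0(U_j)}\hat\Lambda(Y_j;R_0)\}v_j-c\min_{\alpha\in[0,1]}\sum_{j:Y_j=\tau}(u_j-\alpha)^2.
$$
Replacing $\hat\Lambda(\cdot;R_0)$ by $\Lambda_0$ costs $O_p(1)(\sum_jv_j^2)^{1/2}$. The bounded variable $\Delta-e^{R_0(U)}\Lambda_0(Y)$ has conditional mean zero given $U$, and $P(Y=\tau\mid U)\ge c$. Apply (D1) with small $\eta$, taking $w$ to be this variable, then $1$, then $\mathbf 1(Y=\tau)$. Uniformly over layers we obtain
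$$
G(u)\le O_p(D)-cn\,\mathrm{var}_P(u).\tag{4}
$$
From now on fix $\epsilon>0$. We work on an event of probability at least $1-\epsilon$ on which every $O_p$ bound used holds with a fixed constant.

*Step 2: all layers.* Put $u_k=[f-k]_0^1$ for integers $k$. Let $\sigma_k=nPu_k^2$ for $k\ge0$, and $\sigma_k=nP(1-u_k)^2$ for $k<0$. In each case the function being squared vanishes with probability at least $1/2$, so $n\,\mathrm{var}_P(u_k)\ge\sigma_k/2$. By (4),
$$
G(u_k)\le C_1D-2c_1\sigma_k.
$$
Let $k_+$ be the smallest nonnegative index with $c_1\sigma_k\le C_1D$, and let $k_-$ be the largest negative one. Put $k^*=k_++1+\lceil2M+K\rceil$. Then
$$
f=k_-+\sum_{k_-\le k<k^*}u_k+h^-+h^+,\qquad h^-=\min(f-k_-,0),\quad h^+=\max(f-k^*,0).
$$
Only boundedly many indices in this sum have $c_1\sigma_k\le C_1D$. By (3),
$$
-1\le G(f)\le CD-c_1\sum_{k_-\le k<k^*}\sigma_k+G(h^-)+G(h^+).\tag{5}
$$
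Wherever $h^-\ne0$ we have $u_{k_-}=0$. By (D1), at most $CD$ sample points are of this kind. Hence $G(h^-)\le-n\log(1-CD/n)\le CD$.

*Step 3: the upper tail.* Apply (D2) to $R-k^*+M+K$. This gives $A\in\mathcal A$ with $\{h^+>0\}\subset A\subset\{u_{k_+}=1\}$. By (D1), $A$ contains $m\le CD$ sample points. Put $x_i=E_i(e^{h^+}-1)$. We claim that
$$
G(h^+)\le CD-\tfrac14\sum_{i\in\mathcal E}\min(x_i,1).\tag{6}
$$
This is trivial if $m=0$. Otherwise put $\bar h=\min\{h^+,\log(n/m)\}$, and note that $\log(n/m)\ge c\log n$.

For a failure $i$ in $A$, we have $1+x_i\ge\max(1,\pi_{ii}e^{h_i^+})$. Its term in $G(h^+)$ is therefore at most $\min\{h_i^+,\log(Cn)\}\le C\bar h_i$. For a failure outside $A$, the term is $-\log(1+x_i)\le-\frac12\min(x_i,1)$. Thus
$$
G(h^+)\le C\sum_{U_j\in A}\Delta_j\bar h_j+m-\tfrac12\sum_{i\in\mathcal E}\min(x_i,1).
$$
The quantity $E_i(e^{\bar h}-1)$ is bounded both by $x_i$ and by $C$. Writing $r_j$ for the number of failures up to time $Y_j$, we get
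$$
\sum_{i\in\mathcal E}\min(x_i,1)\ge c\sum_{U_j\in A}\frac{r_j}n(e^{\bar h_j}-1).
$$
Use this on half of the negative term, and maximize over each $\bar h_j\ge0$. The result is
$$
G(h^+)\le Cm+C\sum_{j\in\mathcal E:\,U_j\in A}\log(n/r_j)-\tfrac14\sum_{i\in\mathcal E}\min(x_i,1).
$$

It remains to bound the sum of logarithms. Let $F(y)=P(\Delta=1,Y\le y)$. The values $F(Y_j)$, $j\in\mathcal E$, are distributed as the points of a uniform sample of size $n$ that fall below $F(\tau)$, and $r_j$ is the rank of $F(Y_j)$. Representing uniform order statistics by sums of exponentials shows that $\max_{j\in\mathcal E}nF(Y_j)/r_j=O_p(1)$.

Put $L_j=-\Delta_j\log F(Y_j)$. Given $U$, the density of an observed failure time with respect to $d\Lambda_0$ lies between two positive constants. Hence $\mathbb E(e^{L_j/2}\mid U_j)\le C$. Condition on the covariates and take a union bound over the subsets in (D2). This gives $\sum_{U_j\in A}L_j\le Cm+O_p(D)$ simultaneously for all $A\in\mathcal A$, and (6) follows.

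*Step 4: conclusion.* By (5) and (6),
$$
\sum_{k_-\le k<k^*}\sigma_k+\sum_{i\in\mathcal E}\min(x_i,1)\le CD.
$$
Since $\sigma_0+\sigma_{-1}=nP\min(f^2,1)$, the first assertion follows. By (D1) we also have $\sum_j\min(f_j^2,1)\le CD$.

Each $0\le k<k_+$ has $\sigma_k>C_1D/c_1$, so $k^*\le C$. Therefore
$$
E_ie^f=E_ie^{\min(f,k^*)}+e^{k^*}x_i,\qquad|E_ie^{\min(f,k^*)}-1|\le C\sqrt{D/n}.
$$
It follows that
$$
\sup_y|\hat\Lambda(y;R)-\hat\Lambda(y;R_0)|\le\frac Cn\sum_{i\in\mathcal E}\Big|\frac1{E_ie^f}-1\Big|\le C\sqrt{D/n}+\frac Cn\sum_{i\in\mathcal E}\min(x_i,1)\le C\sqrt{D/n}.\qquad∎
$$

### S3 Proofs of Proposition 1, Theorem 1(i) and Theorem 2

*Proof of Theorem 1(i).* Apply Lemmas 2(a) and 3 with $D=\sqrt{B_nn}$. ∎

*Proof of Proposition 1.* The upper bound follows from Lemmas 2(b) and 3.

The lower bound is the standard bump argument. Take $Z$ uniform and independent of $X$, with $T^{\rm c}=\tau$ and $\Lambda_0(\tau)=1$. Set all effects to zero except one, chosen to be monotone if $s\ge1$. Let this effect be
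$$
\pm\Big\{z^{1/\rho}+k^{-1/\rho}\sum_{l=0}^{k-1}\omega_l\,\phi(kz-l)\Big\},\qquad\omega\in\{0,1\}^k.
$$
Here $\phi\ne0$ is smooth, is supported in $(0,1)$, has integral zero, and is small enough to preserve the shape.

The Kullback–Leibler divergences between the sample laws are at most $Cnk^{-2/\rho}$. By the Varshamov–Gilbert bound, $e^{ck}$ of these laws are $ck^{-1/\rho}$-separated in the pseudometric $\bar d$. Fano's inequality, with $k$ a large multiple of $n^{\rho/(2+\rho)}$, completes the proof (Tsybakov, 2009, Chapter 2). ∎

For $R\in\mathcal R$ put $\delta(R)=P(|R|>M+1)$. Note that $\delta(R)\le P\min\{(R-R_0)^2,1\}$.

**Lemma 4.** *(a) Under Assumption B, $\|\beta\|\le C$ whenever $\delta(R)\le1/(8M)$.*

*(b) Let Assumptions C and D hold. Normalize a convex component by $\inf g_j=0$ and a concave one by $\sup g_j=0$. Then $\mathrm{Leb}\{|g_j|>K_B\}\le C_B\,\delta(R)$, with constants depending only on $B$ and $M$.*

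*Proof.* (a) Let $X'$ be a conditionally independent copy of $X$ given $Z$. Outside an event of probability $2\delta(R)$ we have $|\beta^\top(X-X')|\le2(M+1)$. Hence
$$
2\|\beta\|^2/M\le\mathbb E\{\beta^\top(X-X')\}^2\le4(M+1)^2+8\delta(R)\|\beta\|^2.
$$

(b) By symmetry, suppose $g_j$ is convex. The function $t\mapsto\mathrm{Leb}\{g_j\le t\}$ is concave for $t>0$. So $a_k=\mathrm{Leb}\{k<g_j\le k+1\}$ is nonincreasing in $k\ge1$.

The function $R'=R-g_j$ does not depend on $z_j$. Let $b_k$ be the $\nu\otimes\mathrm{Leb}$ measure of $\{|R'+k|\le M+2\}$, so that $\sum_kb_k\le2M+5$. The event $\{k<g_j\le k+1\}$ has probability at least $a_k/M$. Its intersection with $\{|R|\le M+1\}$ has probability at most $Ba_kb_k$. Therefore
$$
\sum_{k\ge1}a_k\max(1/M-Bb_k,0)\le\delta(R).
$$
At most $J=\lfloor2BM(2M+5)\rfloor$ indices have $b_k>1/(2BM)$, and the $a_k$ at the other indices sum to at most $2M\delta(R)$. One of $1,\dots,J+1$ is among those other indices. By monotonicity, $a_k\le2M\delta(R)$ for every $k\ge J+1$. Hence $\sum_{k\ge J+1}a_k\le2M(J+1)\delta(R)$. ∎

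*Proof of Theorem 2.* Constants may now depend on $B$. Suppose that the conclusion of Lemma 3 holds for all SMPLEs with some $D=O(\sqrt n)$. Fix $\epsilon>0$ and put $t=CD/n$ with $C$ large.

The sets $\{|g_j|\le K_B\}$ in Lemma 4(b) are intervals. So with probability at least $1-\epsilon$, every SMPLE belongs to the class $\mathcal S_t$ in which $\|\beta\|\le C$ and each normalized convex or concave component is bounded by $K_B$ on $[t,1-t]$.

Let $Q$ be the box on which all those coordinates lie in $[t,1-t]$. Since $s\le1$, Lemma 2(b) applies to $\mathcal S_t$ on $Q$. The complement of $Q$ splits into at most $2p$ boxes of volume at most $t$, and on these we use Lemma 2(a). Thus $\mathcal S_t$ has size
$$
D'=n^{\rho/(2+\rho)}+\sqrt D,
$$
and the conclusion of Lemma 3 holds with $D'$ in place of $D$.

Start from $D=\sqrt n$, as in Theorem 1(i), and apply this improvement twice. The result is $D=O(n^{\rho/(2+\rho)}+n^{1/8})=O(n^{\rho/(2+\rho)})$. ∎

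### S4 The designs, and proof of Theorem 1(ii)

After relabelling and reflecting coordinates, we may assume that $g_1$ and $g_2$ are restricted to be increasing. Fix $a\in(0,1/2]$. Fix also a density $q$ on the *large square* $H_a=[0,1-a]\times[a,1]$, bounded away from zero and infinity there. Let $\mu=\mu_n$ satisfy $n\mu\to\infty$ and $\mu=O(n^{-\kappa'})$ for some $\kappa'>0$.

Let $\theta\le1/2$ be a positive absolute constant, to be chosen in Section S5. Put $J=\lceil n\mu/\theta\rceil$ and $w=a/(2J)$. The *small squares* are
$$
Q_k=\big(1-a+(k-1)w,\ 1-a+kw\big)\times\big(a-kw,\ a-(k-1)w\big),\qquad1\le k\le J.
$$
Give $(Z_1,Z_2)$ the law
$$
(1-\mu)\,q+\mu\,\mathrm{Unif}(Q_1\cup\dots\cup Q_J).\tag{7}
$$
Its density on the small squares is $4\mu J/a^2$. Let $X,Z_3,\dots,Z_p$ be independent of each other and of $(Z_1,Z_2)$, with $Z_3,\dots,Z_p$ uniform. The rest of the law is arbitrary, subject to Assumptions A and B. We use three facts.

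*Consistency.* Assumption D holds with $B=O(n^\gamma)$ for some $\gamma<1$. By Lemmas 2(a) and 3, uniformly over normalized $R$ with $\ell(R)\ge\ell(R_0)-1$,
$$
P\min\{(R-R_0)^2,1\}=o_p(1),\qquad\sup_{y\le\tau}|\hat\Lambda(y;R)-\Lambda_0(y)|=o_p(1).\tag{8}
$$

*Free intercepts.* On $H_a\cup\bigcup_kQ_k$,
$$
\mathbf 1(Q_k\cup\dots\cup Q_J)=\mathbf 1\{z_1>1-a+(k-1)w\}=1-\mathbf 1\{z_2\ge a-(k-1)w\}.
$$
So both this function and its negative agree there with members of $\mathcal R$. Hence an arbitrary constant may be added to a fit on each small square.

Let $R$ maximize $\ell$ to within $1$, either over $\mathcal R$ or over its subclass with $\beta=0$. Put $m_i=e^{R(U_i)}\hat\Lambda(Y_i;R)$. If $R+h$ agrees on the sample with a member of the same class, then $\log x\le x-1$ gives
$$
\sum_i\{\Delta_ih_i-m_i(e^{h_i}-1)\}\le\ell(R+h)-\ell(R)\le1.\tag{9}
$$

*Occupancy.* Call a subject *isolated* if it is alone in a small square. The expected number of isolated subjects is at least $n\mu/2$. The expected number of other subjects in small squares is at most $\theta n\mu$.

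These counts, and the number of isolated subjects whose observation lies in any given set, have variance $O(n\mu)$ by the Efron–Stein inequality. Indeed, replacing one subject changes each count by a bounded amount, and only if the old or the new subject lies in a small square.

**Lemma 5.** *Under (7), with probability tending to one, every SMPLE satisfies $\bar d^{\,2}(\hat R,R_0)\ge c\mu$. The constant $c$ does not depend on $a$ or $q$.*

*Proof.* All statements below hold with probability tending to one. By (8) and Lemma 4(a), $\|\hat\beta\|\le C$. By (8), independence and Fubini's theorem, each $\hat g_j$ with $j\ge3$ is within $M+1$ of a constant outside a set of length $o_p(1)$. Being monotone, convex or concave, it then has bounded oscillation on $[1/4,3/4]$. So $x^\top\hat\beta+\sum_{j\ge3}\hat g_j$ has oscillation at most some $C_2$ on $\Omega=\{\|x\|\le1\}\times[1/4,3/4]^{p-2}$.

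Call an isolated subject *good* if it is censored at $\tau$, lies in the upper right quarter of its square, and has its other covariates in $\Omega$. There are at least $cn\mu$ good subjects. In (9), let $h\to-\infty$ on their squares. This gives
$$
\hat\Lambda(\tau;\hat R)\sum_{i\text{ good}}e^{\hat R(U_i)}\le1.
$$
By (8), all but boundedly many good subjects therefore have $\hat R(U_i)\le-C_2-M-3$.

For each such subject, monotonicity gives $\hat R-R_0\le-3$ whenever $(z_1,z_2)$ is in the lower left quarter of its square and the other covariates are in $\Omega$. That region has probability $2^{-p}\mu/J$. Hence $P(\hat R-R_0\le-3)\ge c\mu$, while $P(|\hat R-R_0|\le1)\ge1/2$. Every constant is at distance at least $1$ from $(-\infty,-3]$ or from $[-1,1]$, and the lemma follows. ∎

*Proof of Theorem 1(ii).* Take $a=1/2$, $q$ uniform, and
$$
\mu=\tfrac15\sqrt{\theta B_n/n}.\tag{10}
$$
The density is at most $\max(4,\,16B_n/25+16\mu)$, which is at most $B_n$ for large $n$. Apply Lemma 5. ∎

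### S5 Proofs of Theorems 3 and 4

**Lemma 6.** *Consider the trial of Section 4 with design (7). There are an absolute constant $c>0$ and a constant $C_q$, depending on $a$ and $q$, with the following property. If $\sqrt n\mu_n\ge x>0$ for all large $n$, then*
$$
\liminf_n\ \mathrm{pr}(\text{every SMPLE has }\hat\beta\ge c\mu_n)\ge1-C_q/x.
$$

*Proof.* Let $\mathcal D=\{(Y_i,\Delta_i,Z_i):i\le n\}$. As a function of $\mathcal D$ alone, choose $\tilde R$ that maximizes $\ell$ to within $1$ subject to $\beta=0$. Since $\beta_0=0$, both (8) and (9) apply to $\tilde R$. Put
$$
\tilde\Lambda=\hat\Lambda(\cdot;\tilde R),\qquad m_i=e^{\tilde R(U_i)}\tilde\Lambda(Y_i),\qquad v_i=e^{\tilde R(U_i)}\tilde\Lambda(1).
$$
The score for $\beta$ at $\tilde R$ is $S=\sum_iX_i(\Delta_i-m_i)$.

*Step 1: if $S\ge2\sqrt n$, then every SMPLE has $\hat\beta\ge S/n$.* The profile log likelihood $\mathrm{pl}(\beta)$ is finite and concave. Since $\partial_\beta^2\ell\ge-n/4$,
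$$
\mathrm{pl}(\beta)-\mathrm{pl}(0)\ge\beta S-n\beta^2/8-1\qquad\text{for all }\beta.
$$
A supergradient $S_0$ of $\mathrm{pl}$ at zero therefore satisfies $|S_0-S|\le\sqrt{n/2}$, so $0<S_0\le3S/2$. Moreover,
$$
\hat\beta S_0\ge\mathrm{pl}(\hat\beta)-\mathrm{pl}(0)\ge2S^2/n-2\ge3S^2/(2n).
$$
The claim follows.

*Step 2: the conditional moments of $S$.* Given $\mathcal D$, the $X_i$ are independent. Their means are $1/2$, $1$ or $1/3$ according as $Y_i<1$, $Y_i=1$ or $Y_i>1$. The definition of $\tilde\Lambda$ gives $\sum_i(\Delta_i-m_i)=0$ and $\sum_{Y_i>1}(\Delta_i-m_i)=-\sum_{Y_i>1}v_i$. Consequently
$$
\mathbb E(S\mid\mathcal D)=\sum_iv_i\zeta_i,\qquad\zeta_i=\tfrac16\mathbf 1(Y_i>1)-\tfrac12\mathbf 1(Y_i=1),
$$
and $\mathrm{var}(S\mid\mathcal D)\le n+\sum_im_i^2$. Note that $\mathbb E(\zeta_i\mid Z_i)=0$ and $v_i|\zeta_i|\le m_i$.

In Steps 3 and 4 we work on $\mathcal D$-measurable events of probability tending to one.

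*Step 3: the small squares.* Suppose $Q_k$ contains $N_k\ge1$ subjects. Taking $h=-\mathbf 1(Q_k)$ in (9) gives $\sum_{Z_i\in Q_k}m_i\le4N_k$. The contributions to $\sum_iv_i\zeta_i$ are as follows.

* Subjects in small squares who are not isolated number at most $2\theta n\mu$, and contribute at least $-8\theta n\mu$.
* Isolated subjects with $Y=1$ contribute at least $-1$, by (9) with $h\to-\infty$ on their squares.
* Isolated subjects who fail after time $1$ number $N'\ge c_2n\mu$, where $c_2\in(0,1)$ is absolute and does not depend on $\theta$. By (9) with $h=1$ on their squares, their $m_i$ sum to at least $(N'-1)/2$. Since $\tilde\Lambda(1)/\tilde\Lambda(2)\to1/2$ in probability, $v_i\ge m_i/3$. They contribute at least $(N'-1)/36$.
* All other isolated subjects contribute nonnegative terms.

Choose $\theta=c_2/600$. The total contribution is then at least $c_3n\mu$, with $c_3>0$ absolute. Over the small squares we also have $\sum m_i^2\le16\sum_kN_k^2$. This bound has mean $O(n\mu)=o(n)$, so we may take it to be at most $n$.

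*Step 4: the large square.* Let $z^*$ be the centre of $H_a$. By (8), its lower left and upper right quarters each contain a point where $|\tilde R-R_0|\le1$. Monotonicity gives $-1\le\tilde R(z^*)\le3$. Write $\tilde R=g_1+g_2$ with $g_1(z_1^*)=g_2(z_2^*)\in[-1/2,3/2]$.

Fix $t\ge2$ and $j\in\{1,2\}$. Let $h=-[g_j-t]_0^1$ on $H_a$, and $h=0$ on the small squares. This perturbation is allowed in (9). For $j=1$, the function $g_1-[g_1-t]_0^1\mathbf 1(z_1\le1-a)$ is increasing. For $j=2$, the function $g_2-[g_2-t]_0^1$ is increasing and equals $g_2$ for $z_2<a$.

Since $1-e^{-y}\ge y/2$ on $[0,1]$, inequality (9) gives $\sum_i|h_i|(m_i/2-1)\le1$. Write $|h|$ as an average of indicators of its level sets. Then for some $t_j\in[t,t+1]$, the set $I_j=\{i:Z_i\in H_a,\ g_j(Z_{ij})>t_j\}$ satisfies
$$
\sum_{i\in I_j}m_i\le2(|I_j|+1).\tag{11}
$$

Consider the $N$ subjects in $H_a$ with the largest $j$th coordinates. Condition on those coordinates and use Chernoff's bound with a union bound. Simultaneously for all $N\ge\log^2n$, at least $c_qN$ of these subjects have $Y\ge1$ and their other coordinate above the centre. Any such subject in $I_j$ has $m_i\ge e^t/2$.

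Choose $t$ so that $c_qe^t>8$. Then (11) forces $|I_j|<\log^2n$. Hence the $m_i$ over $I_1\cup I_2$ sum to at most $8\log^2n$.

The other subjects in $H_a$ have $m_i\le C_q$ and $v_i=\bar v(Z_i)$, where
$$
\bar v(z)=\tilde\Lambda(1)\exp\big[\min\{g_1(z_1),t_1\}+\min\{g_2(z_2),t_2\}\big].
$$
For all subjects, $0\le\bar v(Z_i)\le v_i$. The function $\bar v$ is a product of two bounded, nonnegative, increasing functions. It is thus a mixture of indicators of upper quadrants, with total mass at most $C_q$.

Let $W_n$ be the supremum of $|\sum_i\zeta_i\mathbf 1(Z_i\in H_a\cap O)|$ over upper quadrants $O$. Quadrants form a VC class, so $\mathbb EW_n\le C\sqrt n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The large square contributes at least $-C_qW_n-8\log^2n$ to $\sum_iv_i\zeta_i$.

*Step 5: conclusion.* With probability tending to one,
$$
\mathbb E(S\mid\mathcal D)\ge c_3n\mu-C_qW_n-8\log^2n,\qquad\mathrm{var}(S\mid\mathcal D)\le C_qn.
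$$
By enlarging $C_q$ we may assume $x\ge\max(1,4/c_3)$, since the lemma is otherwise trivial. The Markov and Chebyshev inequalities give $\mathrm{pr}(S\ge c_3n\mu/2)\ge1-C_q/x-o(1)$. On that event $S\ge2\sqrt n$, and Step 1 completes the proof. ∎

*Proof of Theorem 3.* Use the design in (10), and apply Lemma 6 with any $x<\sqrt{\theta B_*}/5$. ∎

*Proof of Theorem 4.* In cases (a), (b) and (c) respectively, take
$$
\mu_n=n^{-1/2}\max(\epsilon_n,1/\log n),\qquad\mu_n=n^{-1/2}\log^2n,\qquad\mu_n=n^{-\kappa/2}.
$$
For any fixed $a$ and $q$, Lemma 5 gives $\bar d^{\,2}\ge c\mu_n$ with probability tending to one. In cases (b) and (c), Lemma 6 gives $\hat\beta\ge c\mu_n$ with probability tending to one. The constants $c$ do not depend on $a$ or $q$.

We nest the designs. Put $a_l=2^{-l}$ and $n_0=2$, and let $q_1$ be uniform on $H_{1/2}$. Given $q_l$, let $\varphi_l$ be the design (7) built from $a_l$, $q_l$ and a sample size $n_l$. Choose $n_l\ge2n_{l-1}$ so large that $\mu_{n_l}\le n_{l-1}^{-2}$ and the above inequalities hold with probability at least $1-1/l$. Then set
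$$
q_{l+1}=(1-n_l^{-2})\varphi_l+n_l^{-2}\,\mathrm{Unif}(H_{a_{l+1}}).
$$
The small squares of stage $l$ lie in $H_{a_{l+1}}$. So $q_{l+1}$ is a density on that square, bounded away from zero and infinity, and the construction continues.

Consecutive designs differ by at most $2n_l^{-2}$ in total variation. They converge to a density $\varphi$ within $3n_l^{-2}$ of $\varphi_l$. The product of all the factors $1-\mu_{n_l}$ and $1-n_l^{-2}$ is positive, so $\varphi>0$ on $(0,1)^2$.

Replacing $\varphi_l$ by $\varphi$ changes probabilities for samples of size $n_l$ by at most $3/n_l$. It changes $\bar d^{\,2}$ by at most $3n_l^{-2}=o(\mu_{n_l})$. The stated inequalities therefore hold under $\varphi$ along $(n_l)$.

Finally, $\varphi\le C+\sum_l\psi_l$, where $\psi_l$ is the part of $\varphi_l$ on the small squares of stage $l$. It has mass $\mu_{n_l}$ and height at most $C4^l(n_l\mu_{n_l}^2+\mu_{n_l})$. By taking $n_l$ larger at each stage, we can ensure $\|\psi_l\|_\infty\le2^{-l}$ in case (a), and $\|\psi_l\|_{L_l}\le2^{-l}$ in case (b). Then $\varphi$ is bounded in case (a), and belongs to every $L_r$, $r<\infty$, in case (b). ∎

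## References

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17**, 453–510.

Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. *J. R. Stat. Soc. B* **78**, 729–754.

Chung, Y., Ivanova, A., Hudgens, M. G. and Fine, J. P. (2018). Partial likelihood estimation of isotonic proportional hazards models. *Biometrika* **105**, 133–148.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326–334.

Deng, G., Xu, G., Fu, Q., Wang, X. and Qin, J. (2023). Active-set algorithm-based statistical inference for shape-restricted generalized additive Cox regression models. *J. Stat. Comput. Simul.* **93**, 416–441.

Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* **44**, 954–981.

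Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6**, 899–929.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gamarnik, D. and Gaudio, J. (2019). Sparse high-dimensional isotonic regression. arXiv:1907.01715.

Hammersley, J. M. (1972). A few seedlings of research. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 345–394.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**.

Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory*.

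Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* **55**, 179–195.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
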